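# Sharp Limits on Improving State Feedback Mitigation of Networked SIS Epidemics by Time-Varying Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers a susceptible-infected-susceptible (SIS) epidemic on a strongly connected directed network, with positive rates and positive initial infection levels. Each agent reduces its contacts so that its infection level stays below a cap. The cost is the long-run contact reduction averaged over the agents, a number in $[0,1]$. Let $s$ be the optimal cost among Lipschitz, time-invariant state feedback controllers that respect the caps and make the state converge. We show that every strategy that respects the caps, even a centralized and time-varying one, costs at least $s-1/4$, and that the constant $1/4$ is sharp. For $s\ge1/2$ we determine the infimum of the cost over all networks exactly: it is $s-1/4$ for $s\le3/4$, and $1-\sqrt{1-s}$ for larger $s$. For $s<1/2$ it is at most $s^2$, and this is tight within a factor $4/e$ as the caps tend to zero. The examples are explicit and work for any common cap. They use the controller of Wang et al. (2022) multiplied by a periodic on-off signal.

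## 1. Introduction

The networked SIS model goes back to Lajmanovich and Yorke (1976), who showed that a spectral threshold separates extinction from convergence to an endemic equilibrium. When that equilibrium exceeds the capacity of the healthcare system, some intervention must be maintained indefinitely, and its long-run cost matters.

Wang et al. (2022) asked for a controller that keeps the infected fraction $x_i$ of each sub-population below a cap $1/c_i$ and makes the state converge. Their solution multiplies the infection rate of agent $i$ by $1-c_ix_i$. They did not ask how much contact reduction is necessary. Their controller could be improved by choosing a better feedback law, or by giving up time-invariance. This paper bounds what either change can achieve.

Optimal constant interventions have been studied by Ma et al. (2020) and Delmas et al. (2021). The latter use the same linear cost as we do and solve the directed ring. The predictive controller of Talaei et al. (2026) varies in time, but imposes a spectral decay condition at every stage. It is also known that switching can help. It can eradicate an SIS epidemic that persists in each mode (Ait Rami et al., 2014), and it can stabilize positive systems with no stable convex combination (see Blanchini et al., 2015). The closest work is Sheffield (2020), who showed that alternating policies retain more activity than constant ones in a single population with a latent period. In a single SIS population there is no such gain, so the gain studied here comes entirely from the network. To our knowledge, its worst-case size over directed networks has not been determined before.

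*Contributions:* Under Assumptions 1 and 2 below, we prove the following.

1. The optimal cost $J_{\rm st}$ of stationary feedback is approached by a saturated version of the controller of Wang et al.; see Proposition 1.
2. Every strategy that respects the caps costs at least $J_{\rm st}-1/4$, with stronger bounds when $J_{\rm st}$ is large or small; see Propositions 2 and 3.
3. Two families of networks with identical rates and caps show that these bounds are sharp for $J_{\rm st}\ge1/2$. The gap $1/4$ is approached even with reproduction number at most $2$; see Propositions 4 and 5 and Theorem 1.

Section 2 formulates the problem, and Section 3 contains the results and proofs. Section 4 gives a small example, and Section 5 lists what remains open.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Vector inequalities are entrywise, and $\rho(\cdot)$ is the spectral radius. The average of $f$ over $[0,T]$ is $\langle f\rangle_T$.

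## 2. Problem Formulation

### 2.1 Networked SIS model with contact reduction

Agent $i\in[n]$ retains a fraction $b_i(t)\in[0,1]$ of its contacts, and

$$\dot x_i=b_i(t)\,\beta_i(1-x_i)\sum_{j=1}^n a_{ij}x_j-\gamma_ix_i. \tag{1}$$

Let $A=[a_{ij}]$, $B=\operatorname{diag}(\beta_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $K=\Gamma^{-1}BA$. The reproduction number is $\rho(K)$. Put

$$\mathcal X=\prod_i[0,1/c_i],\quad \mathcal X_+=\prod_i(0,1/c_i],\quad \bar\kappa=\frac1n\sum_i\frac1{c_i},\quad \theta=\min_i\Big(1-\frac1{c_i}\Big).$$

**Assumption 1.** The matrix $A$ is nonnegative and irreducible, $n\ge2$, and $\beta_i>0$, $\gamma_i>0$, $c_i>1$ for all $i$.

**Assumption 2.** The initial state lies in $\mathcal X_+$.

Both assumptions are in force throughout. They imply that $x_i(t)>0$ at all times.

A *strategy* is an initial state together with a measurable signal $b(\cdot)$. It is *safe* if $x(t)\in\mathcal X$ for all $t\ge0$. Its *cost* is

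$$J=\liminf_{T\to\infty}\frac1n\sum_i\langle 1-b_i\rangle_T .$$

Any controller, whatever its information or memory, produces such a signal.

### 2.2 Stationary and clocked controllers

A *stationary controller* is a law $b=g(x)$, with $g:\mathcal X\to[0,1]^n$ Lipschitz, under which every trajectory from $\mathcal X_+$ is safe and converges. These are the two objectives of Wang et al. (2022), except that we do not require $g$ to be local. Let $J_{\rm st}$ be the infimum of the cost over stationary controllers and initial states.

A *clocked controller* is a law

$$b_i=\pi_i(t)\,(1-c_ix_i), \tag{2}$$

where $\pi(t)\in\{0,1\}^n$ is periodic and piecewise constant. The choice $\pi\equiv\mathbf 1$ gives the controller of Wang et al. We call (2) *eradicating* if $x(t)\to0$ from every initial state in $\mathcal X_+$.

**Problem 1.** Given the value of $J_{\rm st}$, how small can the cost of a safe strategy be?

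## 3. Main results

For $z\in\mathcal X_+$, define

$$r_i(z)=\frac{(1-z_i)(Kz)_i}{z_i},\qquad \hat b_i(z)=\min\Big\{1,\frac1{r_i(z)}\Big\},\qquad C(z)=1-\frac1n\sum_i\hat b_i(z).$$

The $r_i$ are nonlinear versions of the Collatz–Wielandt ratios. Equation (1) becomes

$$\tfrac{d}{dt}\log x_i=\gamma_i\big(b_ir_i(x)-1\big). \tag{3}$$

Thus $C(z)$ is the least contact reduction that stops all growth at the state $z$.

**Lemma 1.** For a safe strategy, let $L=\max_i\gamma_i^{-1}\log(1/x_i(0))$. For every Borel function $\phi:(0,1]\to[0,1]$,

$$\langle\phi(x_i)\,b_i\,r_i(x)\rangle_T\le\langle\phi(x_i)\rangle_T+L/T.$$

*Proof.* By (3), the difference of the two averages is $(\gamma_iT)^{-1}\int_{x_i(0)}^{x_i(T)}\phi(u)\,du/u$, which is at most $L/T$. ∎

We first identify the best stationary performance.

**Proposition 1.** We have $J_{\rm st}=\inf_{z\in\mathcal X_+}C(z)$. More precisely:

(a) A safe strategy costs at least $\inf C$ if $b(t)$ converges, or if $x(t)$ converges to a point of $\mathcal X_+$.

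(b) For $z$ in the interior of $\mathcal X$, the law

$$g_i(x_i)=\hat b_i(z)\min\Big\{1,\frac{1-c_ix_i}{1-c_iz_i}\Big\}$$

is a stationary controller with cost $C(z)$.

*Proof.* (a) If $x(t)\to x^*\in\mathcal X_+$, Lemma 1 with $\phi=1$ gives $\limsup\langle b_i\rangle_T\le\hat b_i(x^*)$. Hence $J\ge C(x^*)$.

Suppose instead that $b(t)\to\bar b$, and fix $\varepsilon\in(0,1)$. After a time shift, $b(t)\ge(1-\varepsilon)\bar b$ for all $t\ge0$. Choose $T$ with $e^{\varepsilon T}x_i(0)>1$ for all $i$, and put

$$z_i=\min_{0\le t\le T}e^{\varepsilon(T-t)}x_i(t).$$

Since $0<z_i\le x_i(T)$, we have $z\in\mathcal X_+$, and the minimum is attained at some $t_i>0$.

By (3), the derivative of $\log x_i(t)-\varepsilon t$ is at least the continuous function $\gamma_i((1-\varepsilon)\bar b_ir_i(x(t))-1)-\varepsilon$. By minimality, this function is nonpositive at $t_i$. Moreover $z\le e^{\varepsilon(T-t_i)}x(t_i)$ with equality in coordinate $i$, and $z_i\ge x_i(t_i)$. Hence $r_i(z)\le r_i(x(t_i))$, and so

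$$\hat b_i(z)\ge\frac{(1-\varepsilon)\bar b_i}{1+\varepsilon/\gamma_i}.$$

Letting $\varepsilon\to0$ proves (a).

(b) The closed loop is $\dot x_i=\gamma_i(h_i(x_i)(Kx)_i-x_i)$, where $h_i(x_i)=g_i(x_i)(1-x_i)$ is strictly decreasing and vanishes at $1/c_i$. So $\mathcal X$ is invariant and the system is cooperative. Its flow preserves order, and a trajectory that starts where the vector field is nonpositive or nonnegative converges monotonically to an equilibrium (Smith, 1995, Ch. 3).

Let $u$ be an equilibrium, and let the vector field be nonpositive at $v\in\mathcal X_+$. Then $u\le v$. Indeed, if $\lambda=\max_ju_j/v_j>1$ were attained at $i$, we would get

$$u_i=h_i(u_i)(Ku)_i<\lambda h_i(v_i)(Kv)_i\le\lambda v_i=u_i.$$

The trajectory from the top corner of $\mathcal X$ decreases to an equilibrium $\bar x$. Taking $v=z$ gives $\bar x\le z$. If $\bar x=0$, all trajectories tend to $0$.

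Otherwise $\bar x\in\mathcal X_+$ by irreducibility. For small $\varepsilon$ we have $\varepsilon\bar x\le x(0)$, and the trajectory from $\varepsilon\bar x$ increases to a positive equilibrium. By the comparison above, that equilibrium is $\bar x$.

In both cases $x(t)\to\bar x\le z$, so $b_i(t)\to\hat b_i(z)$ and the cost is $C(z)$. The formula for $J_{\rm st}$ follows from (a), (b) and the continuity of $C$. ∎

**Remark 1.** Among stationary controllers, measuring other agents' states brings no long-run benefit. The monotonicity argument in (b) is standard. It also shows that the controller of Wang et al. is stationary for all $c_i>1$.

We now turn to arbitrary strategies. The idea is to freeze the trajectory at a random time and use that state as $z$.

**Proposition 2.** Every safe strategy satisfies

$$1-J_{\rm st}\ge\lambda(1-J)-\lambda^2/4\qquad\text{for all }\lambda\in(0,1]. \tag{4}$$

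In particular, $J\ge J_{\rm st}-1/4$. If $J_{\rm st}\ge3/4$, then $J\ge1-\sqrt{1-J_{\rm st}}$.

*Proof.* For $r>0$ we have $\lambda-\lambda^2r/4\le\min\{1,1/r\}$, because $\lambda\le1$ and $(1-\lambda r/2)^2\ge0$. Since $b_i\in[0,1]$, it follows that

$$\hat b_i(x(t))\ge\lambda b_i(t)-\tfrac{\lambda^2}4\,b_i(t)\,r_i(x(t)).$$

The average of the left side over $i$ is at most $1-J_{\rm st}$, by Proposition 1. Average over $t\in[0,T]$, apply Lemma 1, and let $T\to\infty$ along a sequence that realizes $J$. This gives (4). The two special cases are $\lambda=1$ and $\lambda=2\sqrt{1-J_{\rm st}}$. ∎

Proposition 2 says nothing when $J_{\rm st}\le1/4$. For small costs we combine many random times by a geometric mean. Hölder's inequality is used here as in Kingman (1961).

**Proposition 3.** If $J_{\rm st}\le1/2$, every safe strategy satisfies

$$\text{(a)}\quad J\ge\frac e4\,(J_{\rm st}-\bar\kappa)_+^2,\qquad\qquad\text{(b)}\quad J\ge\Big(\frac{\theta J_{\rm st}}{11}\Big)^7.$$

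*Proof.* Let $\mu_k=\max_{0\le p\le1}p^k(1-p)=k^k/(k+1)^{k+1}$. Then $\min\{1,1/G\}\ge1-\mu_kG^k$ for all $G>0$.

Let $(P_l,Q_l)\in[0,1]\times(0,\infty)$, $l\in[k]$, be i.i.d. pairs, and let $G=\prod_lQ_l^{1/k}$. Multiplying the last inequality by $\prod_lP_l$ and taking expectations gives

$$\mathbb E\min\{1,1/G\}\ge(\mathbb EP_1)^k-\mu_k(\mathbb EP_1Q_1)^k. \tag{5}$$

Also, if $z$ is the entrywise geometric mean of $z^1,\dots,z^k\in\mathcal X_+$, then $z\in\mathcal X_+$, and Hölder's inequality gives

$$\frac{(Kz)_i}{z_i}\le\prod_l\Big(\frac{r_i(z^l)}{1-z_i^l}\Big)^{1/k}. \tag{6}$$

(a) Take independent uniform times $\tau_1,\dots,\tau_k\in[0,T]$, and let $z$ be the geometric mean of the states $x(\tau_l)$. For a given $i$, put $P_l=b_i(\tau_l)$ and $Q_l=r_i(x(\tau_l))$. By (6), $r_i(z)\le G/(1-1/c_i)$. Hence (5) and Lemma 1 give

$$\mathbb E\,\hat b_i(z)\ge1-k\langle1-b_i\rangle_T-\mu_k(1+L/T)^k-1/c_i.$$

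Averaging over $i$ and letting $T\to\infty$ as before, we obtain

$$J_{\rm st}-\bar\kappa\le kJ+\mu_k\qquad\text{for all }k\ge1.$$

If $J=0$, let $k\to\infty$. If $J>1/e$, the claim is trivial.

Otherwise put $y=(eJ)^{-1/2}\ge1$ and $k=\lfloor y\rfloor$. Since $(1+1/k)^{k+1/2}\ge e$, we have $e\mu_k\le1/\sqrt{k(k+1)}$. The convex function $u^2/\sqrt{k(k+1)}-2u+k$ is nonpositive at $u=k$ and at $u=k+1$, hence at $u=y$. Therefore $kJ+\mu_k\le2/(ey)=2\sqrt{J/e}$, which proves (a).

(b) The loss $\bar\kappa$ came from fluctuations of the factor $1-x_i$. We suppress them by first replacing each sample with a statistic of a large batch.

Fix an integer $d\ge2$, put $N=d^5$, and let $m$ be uniform on $[d^4]$. A *batch* consists of $N$ independent uniform times $\tau_l\in[0,T]$, with states $x^l=x(\tau_l)$. Define

$$Y_i=\min_{S\subseteq[N],\ |S|>m}\frac{\sum_{l\in S}x_i^l}{|S|-m},\qquad Z=\Big(1-\frac mN\Big)Y.$$

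The choice $S=[N]$ shows that $Z\in\mathcal X_+$ and $Y_i\le2$.

*Step 1: one batch.* Let $S_i$ be the first minimizer in a fixed ordering of subsets. Every $l\in S_i$ has $x_i^l\le Y_i$. This is clear if $|S_i|=m+1$, and otherwise deleting an $l$ with $x_i^l>Y_i$ would lower the ratio. Hence, for $l\in S_i$,

$$1-Z_i\le1-x_i^l+\frac1d\le\Big(1+\frac1{\theta d}\Big)(1-x_i^l).$$

Using the set $S_i$ to bound every $Y_j$ from above, we get

$$r_i(Z)\le\Big(1+\frac1{\theta d}\Big)Q,\qquad Q=\sum_l\phi_l\,r_i(x^l),\qquad \phi_l=\frac{\mathbf 1_{l\in S_i}\,x_i^l}{\sum_{l'\in S_i}x_i^{l'}}.$$

The weights $\phi_l$ sum to one and depend only on $m$ and $x_i^1,\dots,x_i^N$. Put $P=\prod_lb_i(\tau_l)$. Applying Lemma 1 to each $\tau_l$, with the other times fixed, gives

$$\mathbb E[PQ\mid m]\le1+NL/T,\qquad \mathbb E[P\mid m]=\langle b_i\rangle_T^N.$$

*Step 2: concentration.* Take $d$ independent batches with the same $m$, giving vectors $Z^1,\dots,Z^d$. Let $w_i=\max_hZ_i^h-\min_hZ_i^h$.

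In each batch, $Y_i\le u$ holds exactly when $H(u):=\sum_l(1-x_i^l/u)_+\ge m$. The variable $H(u)$ is independent of $m$ and has variance at most $N/4$. The range of its $d$ copies therefore has mean at most $\sqrt{dN}=d^3$.

So with probability at most $(d^3+1)/d^4$, the inequality $Y_i\le u$ holds in some batches and fails in others. Integrating over $u\in[0,2]$ gives $\mathbb Ew_i\le3/d$.

*Step 3: the geometric mean.* Let $z$ be the geometric mean of the $Z^h$, and let $G$ be that of the $d$ copies of $Q$. Since $1-z_i\le(1+w_i/\theta)(1-Z_i^h)$ for every $h$, inequality (6) yields

$$\hat b_i(z)\ge\min\{1,1/G\}-\frac{w_i}\theta-\frac1{\theta d}.$$

Apply (5) conditionally on $m$, use $\mu_d\le1/d$, average over $i$, and let $T\to\infty$. The result is

$$J_{\rm st}\le d^6J+\frac5{\theta d},$$

which is also true for $d=1$. If $J=0$, let $d\to\infty$. Otherwise $d=\lfloor J^{-1/7}\rfloor$ gives $J_{\rm st}\le11J^{1/7}/\theta$. ∎

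We next construct networks on which a clock achieves large savings. The following lemma is the usual comparison with the linearization (cf. Ait Rami et al., 2014, Lemma 5.2).

**Lemma 2.** Let $\Phi$ be the transition matrix of $\dot y=(\operatorname{diag}(\pi(t))BA-\Gamma)y$ over one period. If $\rho(\Phi)<1$, then (2) is safe and eradicating, and its cost is the average of $1-\pi_i(t)$ over agents and time.

*Proof.* At $x_i=1/c_i$ we have $b_i=0$, so $\mathcal X$ is invariant. On $\mathcal X$ we have $\dot x\le(\operatorname{diag}(\pi)BA-\Gamma)x$, and this matrix is Metzler. Thus $x(t)\to0$ and $b(t)-\pi(t)\to0$. ∎

Since $\Phi$ is nonnegative, it suffices to find a positive vector $v$ with $\Phi v\le\lambda v$ for some $\lambda<1$.

In both constructions $\beta_i=\gamma_i=1$ and $c_i=c$, where $c>1$ is arbitrary and fixed, and $n\to\infty$. We abbreviate $\hat b_i=\hat b_i(z)$ and use repeatedly that

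$$z_i\ge\hat b_i(1-z_i)(Az)_i. \tag{7}$$

In the first network, infection flows from lower to higher indices. It returns only through very weak links into the first $m$ agents. A stationary controller must either close these agents almost completely or spread the same total effort over the network. A clock closes them only part of the time.

**Proposition 4.** Fix $q\in(0,1)$. Let $R=1/(1-q)$, $m=\lceil qn\rceil$, $\alpha=n^{-1/2}$, $\eta=e^{-\sqrt n/R}$, and

$$a_{ij}=\alpha\,\mathbf 1_{j<i}+\alpha\eta\,\mathbf 1_{i\le m}.$$

Then $\rho(K)\le R$ and $J_{\rm st}\to q$. For large $n$ there are eradicating clocked controllers, of any sufficiently long period, whose cost tends to $q^2$.

*Proof.* Agent 1 is linked to every agent in both directions, so $A$ is irreducible. For $v_i=(1+\alpha/R)^{i-1}$ we have

$$(Av)_i\le R(v_i-1)+R\eta(1+\alpha/R)^n\le Rv_i.$$

Hence $\rho(K)\le R$. Taking $z$ to be a small multiple of $v$ gives $J_{\rm st}\le q$.

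*Stationary cost.* Let $z\in\mathcal X_+$ and $\sigma_i=z_1+\dots+z_i$. By (7), $\sigma_i\ge\sigma_{i-1}(1+\alpha\hat b_i(1-z_i))$. Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$, every $l\in[n]$ satisfies

$$\sum_{i>l}\hat b_i(1-z_i)\le\sqrt n\,\Big(\log\frac{\sigma_n}{\sigma_l}+\frac12\Big). \tag{8}$$

We claim that $\sum_i\hat b_iz_i=O(\sqrt n\log n)$, uniformly in $z$. This is clear if all $z_i<1/n$. Otherwise let $l$ be the first index with $z_l\ge1/n$. The indices up to $l$ contribute at most $2$. Since $\sigma_n/\sigma_l\le n^2$ and $1-z_i\ge\theta$, inequality (8) bounds the remaining terms.

If $\hat b_i<1/n$ for all $i\le m$, then $\sum_i\hat b_i\le(1-q)n+1$. Otherwise let $l\le m$ be the first index with $\hat b_l\ge1/n$. By (7), $\sigma_l\ge z_l\ge\theta\alpha\eta\sigma_n/n$, so

$$\log(\sigma_n/\sigma_l)\le\sqrt n/R+O(\log n).$$

The indices up to $l$ contribute at most $2$ to $\sum_i\hat b_i$. So (8) and the claim give $\sum_i\hat b_i\le(1-q)n+O(\sqrt n\log n)$. In both cases $C(z)\ge q-o(1)$, uniformly in $z$.

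*The clock.* Put $q'=q+1/n$. In each period of length $T$, take $\pi=\mathbf 1$ for a time $(1-q')T$. For the remaining time $q'T$, set $\pi_i=0$ exactly for $i\le m$.

In the second phase $\operatorname{diag}(\pi)A$ is strictly lower triangular, so its exponential series has at most $n$ nonzero terms. Using $Av\le Rv$ in both phases,

$$\Phi v\le e^{(R-1)(1-q')T}e^{-q'T}\sum_{l<n}\frac{(RT)^l}{l!}\,v=e^{-RT/n}\sum_{l<n}\frac{(RT)^l}{l!}\,v.$$

For fixed $n$ the factor is below one for all large $T$. By Lemma 2, the cost is $q'm/n\to q^2$. ∎

In the second network, a stationary controller can keep only about $pn$ agents open, and local transmission limits them to a contact level of about $p$. A rolling schedule keeps about $pn$ agents fully open at all times.

**Proposition 5.** Fix $p\in(0,1/2]$. Let $R=1/p$, $\Delta=n^2$, and

$$a_{ii}=R,\qquad a_{ij}=e^{R\Delta}\ \ (j>i),\qquad a_{ij}=e^{(R-n)\Delta}\ \ (j<i).$$

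Then $J_{\rm st}\to1-p^2$. For large $n$ there are eradicating clocked controllers whose cost tends to $1-p$.

*Proof.* *Stationary cost.* Let $z\in\mathcal X_+$, and let $i_1<\dots<i_k$ be the agents with $\hat b_i\ge1/n$. For such an $i$ and any $j$, (7) gives $z_i\ge(\theta/n)a_{ij}z_j$.

If $k\ge2$, multiply these inequalities over the pairs $(i_1,i_2),\dots,(i_{k-1},i_k),(i_k,i_1)$. This gives

$$1\ge(\theta/n)^k\,e^{(kR-n)\Delta}.$$

For $k\ge pn+1$, the right side is at least $(\theta/n)^ne^{Rn^2}$, which exceeds one for large $n$. Hence $k<pn+1$.

Each $j\in\{i_2,\dots,i_k\}$ has $z_j\le(n/\theta)e^{-R\Delta}\le1/n$. The diagonal entry of $A$ then forces $\hat b_j\le p/(1-1/n)$. Therefore $\sum_i\hat b_i\le2+p^2n/(1-1/n)$, and $J_{\rm st}\ge1-p^2-O(1/n)$.

*The clock.* Put $p'=p-3/n$ and $R'=R+1/n$. The period is $n\Delta$, and

$$\pi_i(t)=1\quad\text{exactly when}\quad(t-i\Delta)\bmod n\Delta<p'n\Delta.$$

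Define a positive, nondecreasing, right-continuous function $W$ on $\mathbb R$ as follows. At each multiple of $n\Delta$ it jumps by the factor $e^{R'\Delta}$. It then grows at exponential rate $R'$ for a time $p'n\Delta$, and stays constant for the rest of the period. Thus $W(u+n\Delta)=\Lambda W(u)$, where

$$\Lambda=e^{(R+1/n)(pn-2)\Delta}<e^{n\Delta}.$$

Let $w_i(t)=W(t-i\Delta)$. Suppose that $\pi_i(t)=1$, and write $u=t-i\Delta$. The interval $(u-\Delta,u]$ either contains a jump or lies in a growth phase. Hence $W(u-\Delta)\le e^{-R'\Delta}w_i(t)$.

For $j>i$ we have $w_j(t)\le W(u-\Delta)$. For $j<i$ we have $w_j(t)\le W(u+(n-1)\Delta)=\Lambda W(u-\Delta)$. In both cases

$$a_{ij}w_j\le e^{R\Delta}W(u-\Delta)\le e^{-n}w_i.$$

Consequently $(Aw)_i\le(R+ne^{-n})w_i\le R'w_i$.

So $\dot w\ge\operatorname{diag}(\pi)Aw$ between jumps, and all jumps are upward. By comparison, $e^{-t}w(t)$ dominates the solution of the linear system in Lemma 2 that starts at $w(0)$. This gives $\Phi w(0)\le\Lambda e^{-n\Delta}w(0)$, so $\rho(\Phi)<1$ and the cost is $1-p'$.

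Finally, (4) with $\lambda=2p'$ gives $J_{\rm st}\le1-p'^2$. ∎

We can now answer Problem 1. Define

$$\Psi(s)=\begin{cases}s^2,&0\le s\le1/2,\\ s-1/4,&1/2\le s\le3/4,\\ 1-\sqrt{1-s},&3/4\le s\le1.\end{cases}$$

**Theorem 1.** Consider System (1) under Assumptions 1 and 2.

(i) Every safe strategy has $J\ge J_{\rm st}-1/4$. If $J_{\rm st}\ge1/2$, then $J\ge\Psi(J_{\rm st})$. If $J_{\rm st}\le1/2$, then

$$J\ge\max\Big\{\frac e4(J_{\rm st}-\bar\kappa)_+^2,\ \Big(\frac{\theta J_{\rm st}}{11}\Big)^7\Big\}.$$

(ii) For every $c>1$ and $s\in(0,1)$, there is a sequence of networks with $\beta_i=\gamma_i=1$ and $c_i=c$ on which $J_{\rm st}\to s$, while the cost of an eradicating clocked controller tends to $\Psi(s)$. For $s\le1/2$, these networks have reproduction number at most $1/(1-s)\le2$.

In particular, for each common cap, the supremum of $J_{\rm st}-J$ over networks and safe strategies is exactly $1/4$.

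*Proof.* Part (i) is Propositions 2 and 3. For (ii), use Proposition 4 with $q=s$ if $s\le1/2$, and Proposition 5 with $p=\sqrt{1-s}$ if $s\ge3/4$.

For $1/2<s<3/4$, put $\nu=3-4s$. Take the network of Proposition 4 with $q=1/2$ on $\lfloor\nu n\rfloor$ agents. On the other agents take the network of Proposition 5 with $p=1/2$. Choose the period of the first clock to be a large multiple of the period of the second.

Join the two parts by one edge in each direction. If these edges are weak enough, $\rho(\Phi)<1$ persists by continuity. The clocked cost then tends to $\nu/4+(1-\nu)/2=s-1/4$.

The added edges can only increase the ratios $r_i$. Hence $\liminf J_{\rm st}\ge\nu/2+3(1-\nu)/4=s$, and Proposition 2 gives $\limsup J_{\rm st}\le s$. ∎

**Remark 2.** The clocked controllers in (ii) respect the caps and make the state converge, so they meet both objectives of Wang et al. (2022). Each agent uses only its own state and a precomputed timetable. For $s\ge1/2$, part (i) shows that no additional information or memory improves on them in the limit.

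## 4. Numerical Example

The effect is already visible on a directed ring of three agents. Let $a_{21}=a_{32}=a_{13}=1$, with all other weights zero, and let $\beta_i=1.5$, $\gamma_i=1$ and $1/c_i=0.01$. All values below come from closed-form expressions.

Under the controller of Wang et al., the common equilibrium level solves $1.5(1-100x)(1-x)=1$. The cost is $100x\approx0.331$.

For any $z\in\mathcal X_+$, the product of the three ratios $r_i(z)$ is at least $1.485^3$. Since $\sum_i(1-\hat b_i)\ge1-\prod_i\hat b_i$, we get $J_{\rm st}\ge0.231$. A small multiple of $z=(1,1.5,2.25)$ gives $J_{\rm st}\le0.235$.

Now leave all agents open for 10 time units, close agent 1 for 10 time units, and repeat. As in the proof of Proposition 4,

$$\Phi\mathbf 1\le e^{5}e^{-10}(1+15+112.5)\,\mathbf 1<0.87\cdot\mathbf 1.$$

This schedule eradicates the disease at cost $1/6$. With longer periods, agent 1 need only be closed slightly more than a third of the time.

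| Controller | Cost |
|---|---|
| Wang et al. (2022) | 0.331 |
| Optimal stationary | between 0.231 and 0.235 |
| Clocked, period 20 | 0.167 |
| Clocked, long-period limit | 0.111 |

On the extremal networks the difference is larger. At $s=0.99$, the best stationary controller retains an average contact level of about 1%. A clock retains about 10%, and no safe strategy retains more.

## 5. Conclusion

We bounded how far stationary feedback for capped SIS epidemics can be improved. Time variation lowers the average contact reduction by at most $1/4$, and this constant is sharp. The whole worst-case trade-off is determined when the stationary cost is at least $1/2$.

Below $1/2$ the answer is not exact. In the limit of small caps, the least possible cost lies between $(e/4)s^2$ and $s^2$. For a fixed cap and $s\to0$, we know only that its exponent lies between 2 and 7. The extremal networks also use widely spread weights and long periods, during which infection levels become too small for a deterministic model to be accurate. It would be useful to find the corresponding limits when the period is bounded or when infections are imported from outside.
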